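# A Short Convergence Proof for the Spectral Bundle Method with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral bundle method solves semidefinite programs of constant trace by minimizing a maximal eigenvalue function. Helmberg, Kiwiel, and Rendl extended it to inequality constraints, using only one multiplier update per function evaluation. Their convergence theorem, for a fixed proximal weight and exact evaluations, says that the objective values decrease to the infimum, and that the iterates converge to a minimizer if one exists and diverge in norm otherwise. We derive the whole theorem from one inequality: a sum of three nonnegative terms decreases in every iteration, serious or null. The proof is elementary and self-contained, and it does not distinguish between finitely and infinitely many serious steps.

## 1 Introduction

Many semidefinite relaxations in combinatorial optimization have a matrix variable of constant trace. Their duals are eigenvalue optimization problems, to which the spectral bundle method of Helmberg and Rendl [9] applies. Inequalities in the relaxation become sign constraints in the dual and make the bundle subproblem expensive. Helmberg, Kiwiel, and Rendl [8] avoid solving this subproblem. They maximize its dual function once in the matrix variable and once in the multipliers of the sign constraints, and their Theorem 1 states that the method still converges.

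The argument sketched in [8] passes through an intermediate test point, applies strong convexity twice, and then follows Kiwiel's analysis of the proximal bundle method [11]. The journal version is [7], and a closely related alternating scheme is analyzed in [12]. The classical proofs for bundle methods [2, 11, 15] need two limit arguments, one for runs that end in an infinite sequence of null steps and one for runs with infinitely many serious steps. The more recent analyses [4, 3, 14] count the serious steps and, separately, the null steps between them. They assume that a minimizer exists and that the subproblem is solved exactly. The spectral method of [1] allows inequalities, but repeats the two maximizations until they converge.

In this paper we treat the method as a descent method for the single function

$$
\frac u2\|y-z\|^2+\big[f(z)-\bar f(z)\big]+\frac{3}{m_L}\big[f(x)-f(z)\big].
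$$

Here $x$ is the iterate, $y$ the test point, $\bar f$ the aggregate minorant of the objective $f$, and $z$ a comparison point; $u$ and $m_L$ are the parameters of the algorithm. For fixed $x$ this expression is a constant minus the dual function of the subproblem. The two coordinate maximizations therefore minimize it, and it does not matter how far they are from solving the subproblem.

Expanding a square gives one descent inequality for all iterations. Boundedness, optimality, and convergence of the whole sequence all follow from it. The proof needs no intermediate test point, no saddle point property, no count of either kind of step, and no lemma on quasi-Fejér sequences. It uses no result from the bundle literature.

The individual estimates have precedents. The closest is Ruszczyński's analysis of the unconstrained method with exact subproblems [15, Sect. 7.4], refined in [4, Lemmas 2 and 3]. It bounds the gain of the subproblem value in a null step, its loss in a serious step, and the growth of the distance to a minimizer. Our function combines the quantities estimated there. Moving the aggregate along a segment towards the new subgradient is a classical device (see [10]) and can be read as a Frank–Wolfe step [6, 13]. The case distinction on whether some point is at least as good as all iterates is taken from [11]. What appears to be new is the combination into one inequality that yields the whole theorem and covers the single multiplier update at no extra cost.

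Section 2 sets up the problem, and Section 3 states the algorithm and the theorem. Section 4 contains the proof. Section 5 records some by-products.

## 2 Semidefinite Programs and Affine Minorants

Let $\mathcal S_n$ be the space of symmetric $n\times n$ matrices with the trace inner product, and put

$$
\mathcal W=\{W\in\mathcal S_n:\ W\succeq0,\ \operatorname{tr}(W)=1\},\qquad S=\mathbb R^m_+ .
$$

The data are $C\in\mathcal S_n$, $b\in\mathbb R^m$, and a linear operator $\mathcal A:\mathcal S_n\to\mathbb R^m$ with adjoint $\mathcal A^T$. Dualizing the inequalities of the semidefinite program

$$
\text{(P)}\qquad \max\{\langle C,W\rangle:\ \mathcal A(W)\le b,\ W\in\mathcal W\}
$$

gives the problem

$$
\min_{y\in S}f(y),\qquad f(y)=\lambda_{\max}(C-\mathcal A^T(y))+\langle b,y\rangle .
$$

We write $f_S$ for the function equal to $f$ on $S$ and to $\infty$ elsewhere. No constraint qualification is assumed, and $\inf f_S=-\infty$ is allowed.

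For $W\in\mathcal W$ and $\eta\ge0$ define the affine function

$$
\bar f_{W,\eta}(y)=\langle C,W\rangle+\langle b-\eta-\mathcal A(W),y\rangle .
$$

Since $\lambda_{\max}(X)=\max_{W\in\mathcal W}\langle W,X\rangle$, we have

$$
f=\max_{W\in\mathcal W}\bar f_{W,0},\qquad\qquad \bar f_{W,\eta}\le f\ \text{ on } S. \tag{1}
$$

Fix a weight $u>0$. For a center $x$, the test point and the dual function are

$$
y_{W,\eta}(x)=x-\frac1u\nabla\bar f_{W,\eta},\qquad
\varphi(x;W,\eta)=\bar f_{W,\eta}(x)-\frac1{2u}\|\nabla\bar f_{W,\eta}\|^2 .
$$

Completing the square shows that, for all $z\in\mathbb R^m$,

$$
\bar f_{W,\eta}(z)+\frac u2\|z-x\|^2=\varphi(x;W,\eta)+\frac u2\|z-y_{W,\eta}(x)\|^2. \tag{2}
$$

## 3 The Spectral Bundle Method with One Multiplier Update

The following is Algorithm 1 of [8] with the settings $\varepsilon_{\rm opt}=0$ and $\varepsilon_{\rm M}=\infty$ of its convergence theorem. We admit $m_L\in(0,1)$, where [8] requires $m_L\in(0,\frac12)$. The model sets $\widehat{\mathcal W}^k$ may be any subsets of $\mathcal W$ that satisfy Step 4 and on which the maximum in Step 2(a) is attained.

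**Algorithm 1.**
*Input:* $x^0\in S$, $m_L\in(0,1)$, $u>0$.

1. *(Initialization)* Let $k=0$, $\eta^0=0$, and choose $\widehat{\mathcal W}^0$.
2. *(Direction finding)*

   (a) Choose $W^{k+1}\in\operatorname{Arg\,max}_{W\in\widehat{\mathcal W}^k}\varphi(x^k;W,\eta^k)$.

   (b) Let $\eta^{k+1}=\arg\max_{\eta\ge0}\varphi(x^k;W^{k+1},\eta)$.

   (c) Let $\bar f^{k+1}=\bar f_{W^{k+1},\eta^{k+1}}$ and $y^{k+1}=y_{W^{k+1},\eta^{k+1}}(x^k)$.

   (d) Let $\delta_k=f(x^k)-\bar f^{k+1}(y^{k+1})$. Stop if $\delta_k\le0$.
3. *(Evaluation)* Choose $W_S^{k+1}\in\mathcal W$ with $\bar f_{W_S^{k+1},0}(y^{k+1})=f(y^{k+1})$.
4. *(Model updating)* Choose $\widehat{\mathcal W}^{k+1}\supseteq\operatorname{conv}\{W^{k+1},W_S^{k+1}\}$.
5. *(Descent test)* If $f(x^k)-f(y^{k+1})\ge m_L\delta_k$, make the *serious step* $x^{k+1}=y^{k+1}$. If not, make the *null step* $x^{k+1}=x^k$.
6. Return to Step 2 with $k+1$ in place of $k$.

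The gradient of $\varphi$ with respect to $\eta$ is $-y_{W,\eta}(x)$. The optimality conditions of Step 2(b) therefore read

$$
y^{k+1}\ge0,\qquad\langle\eta^{k+1},y^{k+1}\rangle=0. \tag{3}
$$

Thus all iterates lie in $S$. By the definitions of $y^{k+1}$ and $\delta_k$,

$$
\bar f^{k+1}(z)=f(x^k)-\delta_k+u\langle y^{k+1}-x^k,\,y^{k+1}-z\rangle\qquad(z\in\mathbb R^m). \tag{4}
$$

If $z\in S$ and $f(z)\le f(x^k)$, the left side is at most $f(x^k)$ by (1). Applying this to such a $z$, and to $x^k$ itself, gives

$$
u\langle y^{k+1}-x^k,\,y^{k+1}-z\rangle\le\delta_k,\qquad u\|y^{k+1}-x^k\|^2\le\delta_k. \tag{5}
$$

In particular $\delta_k\ge0$, so $f(x^k)$ is nonincreasing.

If the algorithm stops, then $\delta_k=0$ and $y^{k+1}=x^k$. By (4) the minorant $\bar f^{k+1}$ is then the constant $f(x^k)$, so $x^k$ is optimal. In this case we set $x^j=y^j=x^k$ for all $j>k$.

**Theorem 1** (Helmberg, Kiwiel, and Rendl [8]). *The iterates of Algorithm 1 satisfy $f(x^k)\downarrow\inf f_S$. If $\operatorname{Arg\,min}f_S\neq\emptyset$, they converge to a point $\bar x\in\operatorname{Arg\,min}f_S$. If $\operatorname{Arg\,min}f_S=\emptyset$, then $\|x^k\|\to\infty$.*

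## 4 The Function $E_z$ and the Proof of Convergence

We may assume that the algorithm never stops. For $z\in S$ define

$$
E_z(x,W,\eta)=\frac u2\|y_{W,\eta}(x)-z\|^2+\big[f(z)-\bar f_{W,\eta}(z)\big]+\frac3{m_L}\big[f(x)-f(z)\big],
$$

and write $E_z^k=E_z(x^k,W^{k+1},\eta^{k+1})$. All three terms are nonnegative when $f(z)\le f(x)$. Let $D$ be the diameter of the compact set $\mathcal A(\mathcal W)$.

**Lemma 1.** *If $z\in S$ and $f(z)\le f(x^k)$, then*

$$
E_z^{k+1}\le E_z^k-t(1-m_L)\,\delta_k+\frac{t^2D^2}{2u}\qquad\text{for all }t\in[0,1]. \tag{6}
$$

*Proof.* Write $x=x^k$ and $\delta=\delta_k$, and drop the index $k+1$ from $y$, $W$, $W_S$, $\eta$, and $\bar f$. By (2), the sum $E_z+\varphi$ does not depend on the matrix and multiplier arguments. Hence in iteration $k+1$, Step 2(a) minimizes $E_z(x^{k+1},\cdot\,,\eta)$ over $\widehat{\mathcal W}^{k+1}$, and Step 2(b) does not increase the value. That is,

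$$
E_z^{k+1}\le E_z(x^{k+1},W',\eta)\qquad\text{for all }W'\in\widehat{\mathcal W}^{k+1}. \tag{7}
$$

*Serious step.* Take $W'=W$ in (7). The minorant stays the same, while the center and the test point both move by $y-x$. By (5) and the descent test,

$$
\begin{aligned}
E_z^{k+1}-E_z^k&\le u\langle y-x,y-z\rangle+\frac u2\|y-x\|^2-\frac3{m_L}\big[f(x)-f(y)\big]\\
&\le\delta+\frac\delta2-3\delta\le-\delta .
\end{aligned}
$$

This implies (6).

*Null step.* Take $W'=W+t(W_S-W)$ in (7), and consider the affine function $h=\bar f_{W_S,0}-\bar f_{W,0}$. The center stays the same, the minorant changes by $th$, and the test point moves by $-t\nabla h/u$. Thus

$$
\begin{aligned}
E_z^{k+1}-E_z^k&\le-t\langle\nabla h,y-z\rangle+\frac{t^2}{2u}\|\nabla h\|^2-t\,h(z)\\
&=-t\,h(y)+\frac{t^2}{2u}\|\nabla h\|^2 .
\end{aligned}
$$

Here $\|\nabla h\|=\|\mathcal A(W)-\mathcal A(W_S)\|\le D$. Step 3, the complementarity in (3), and the failed descent test give

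$$
h(y)=f(y)-\bar f(y)=\delta-\big[f(x)-f(y)\big]>(1-m_L)\,\delta .
$$

So (6) holds again. □

*Proof of Theorem 1.* Let $f_\infty=\lim f(x^k)\ge\inf f_S$ and

$$
T=\{z\in S: f(z)\le f_\infty\}.
$$

The set $T$ contains all minimizers. Since $S$ is closed and $f$ is continuous, it also contains all cluster points of $(x^k)$.

If $T$ is empty, there is no minimizer and no cluster point, so $\|x^k\|\to\infty$. Moreover $f>f_\infty$ on $S$, whence $f_\infty=\inf f_S$.

Now let $z\in T$. The numbers $E_z^k$ are nonnegative and, by (6) with $t=0$, nonincreasing. Their differences therefore tend to zero, and (6) gives

$$
(1-m_L)\limsup_{k\to\infty}\delta_k\le \frac{tD^2}{2u}\qquad\text{for every }t\in(0,1].
$$

Hence $\delta_k\to0$, and $y^{k+1}-x^k\to0$ by (5). Both $(y^k)$ and $(x^k)$ are bounded, because $\frac u2\|y^{k+1}-z\|^2\le E_z^0$. Passing to the limit in (4), we obtain

$$
\bar f^{k+1}(w)\to f_\infty\qquad\text{for every }w\in\mathbb R^m. \tag{8}
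$$

By (1) it follows that $f\ge f_\infty$ on $S$. Thus $f_\infty=\min f_S$ and $T=\operatorname{Arg\,min}f_S$.

Finally, let $\bar x\in T$ be a cluster point of $(x^k)$, and hence of $(y^{k+1})$. In $E_{\bar x}^k$ the last two terms tend to zero, by (8) and $f(\bar x)=f_\infty$. The first term tends to zero along a subsequence. Since $E_{\bar x}^k$ is nonincreasing, $E_{\bar x}^k\to0$. Therefore $y^{k+1}\to\bar x$ and $x^k\to\bar x$. □

## 5 Consequences of the Proof

*The stopping test.* Suppose that a minimizer $z$ exists, and let $0<\varepsilon\le D^2/(u(1-m_L))$. Take $t=u(1-m_L)\varepsilon/D^2$ in (6). Every iteration with $\delta_k>\varepsilon$ then lowers $E_z^k$ by at least $u(1-m_L)^2\varepsilon^2/(2D^2)$. The number of such iterations, serious and null together, is therefore at most

$$
\frac{2D^2E_z^0}{u(1-m_L)^2\,\varepsilon^2}.
$$

*Primal solutions.* Suppose that a minimizer exists and that the run is infinite. By (8),

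$$
\langle C,W^k\rangle=\bar f^k(0)\to\min f_S,\qquad b-\mathcal A(W^k)\ge\nabla\bar f^k\to0 .
$$

So every cluster point of $(W^k)$ is feasible for (P) with value $\min f_S$. It is optimal, since $\langle C,W\rangle\le\bar f_{W,0}(y)\le f(y)$ for all feasible $W$ and all $y\in S$. For earlier results on primal recovery in bundle methods see [5].

*Inner iterations.* For finite $\varepsilon_{\rm M}$ the algorithm of [8] may repeat Steps 2(a) and 2(b) before it evaluates $f$. Repetitions cannot increase $E_z$, and the last one ends with (3). Hence (7), Lemma 1, and Theorem 1 remain valid with any finite number of repetitions in each iteration.
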